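\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\qed}{\hfill\mbox{$\Box$}\par\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}\ }

\begin{document}
\title{A Tur\'an Theorem for Constraint Atoms:\\
Counting Shortest Prime Implicants of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, You and Yuan represent a constraint atom by its maximal prefixed power sets and ask how large this representation can be. These sets are the prime implicants of the constraint, and the largest sets are the shortest prime implicants. We determine the maximum number of shortest prime implicants when their length $k$ is fixed and the number $n$ of atoms is sufficiently large. The maximum is exactly $\binom{k}{\lfloor k/2\rfloor}\binom nk$, and it is attained only when these implicants are those of a cardinality constraint. The proof starts from an inequality, valid for all constraint atoms, which shows that a high density of implicants forces shorter implicants. The same inequality shows, with no restriction on $k$, that there are $O(3^n/\sqrt{n\log\log n})$ shortest prime implicants. This is below the classical antichain bound $O(3^n/\sqrt n)$. Both counts apply to the whole representation when all its members have the same length. No new bound is claimed for the total number of prime implicants of an arbitrary constraint atom.
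\end{abstract}

\section{Introduction}

Constraint atoms give answer set programming a common language for aggregates, weight constraints and other conditions on sets \cite{MT04,SNS02,SPT07}. A constraint atom is a pair $A=(A_d,A_c)$ of a finite domain $A_d$ and a collection $A_c\subseteq 2^{A_d}$ of solutions. Shen, You and Yuan \cite{SYY09} replace $A_c$ by its \emph{abstract representation} $A_c^*$, which consists of the maximal intervals of $2^{A_d}$ that lie inside $A_c$. From this one object they obtain a Gelfond-Lifschitz transformation, a dependency graph, and a translation to normal programs that has one rule for each member of $A_c^*$.

The cost of these constructions depends on the size of $A_c^*$, and \cite{SYY09} leaves open whether $|A_c^*|\le|A_c|$ always holds. It does not. The members of $A_c^*$ are the prime implicants of $A$, and the cardinality constraint $1\{a,b,c,d\}2$ has ten solutions and twelve prime implicants. This is a small case of a construction of Dunham and Fridshal \cite{DF59}. For any $k\le n$, the constraint
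\[
\lceil k/2\rceil\ \{a_1,\ldots,a_n\}\ \ n-\lfloor k/2\rfloor
\]
has $\binom{k}{\lfloor k/2\rfloor}\binom nk$ prime implicants, all of length $k$. For $k$ near $2n/3$ this is of order $3^n/n$. The classical upper bound is $O(3^n/\sqrt n)$, and it uses only the fact that prime implicants form an antichain \cite{CM78}.

The question behind the open problem is therefore extremal: how many intervals of a given size can a constraint contain before a larger interval is forced? Suppose that $A$ has no implicant with fewer than $k$ literals. Then no two implicants of length $k$ differ just in the sign of one literal, so there are at most $2^{k-1}\binom nk$ of them. We know of no better earlier bound. It exceeds the count for cardinality constraints by a factor of order $\sqrt k$. It also cannot be improved by looking at one set of $k$ atoms at a time, since a parity constraint on $k$ atoms attains it.

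This paper removes that factor over large domains. Its contributions are as follows.
\begin{itemize}
\item
For each $k$ and all sufficiently large $n$, a constraint atom on $n$ atoms whose shortest implicants have length $k$ has at most $\binom{k}{\lfloor k/2\rfloor}\binom nk$ of them. Equality holds only for the implicants of a cardinality constraint (Theorem~\ref{exact}).
\item
For every constraint atom and all $t<k$, we bound the density of implicants of length $k$ in terms of the density of those of length $t$. When the latter is zero, the bound is asymptotically sharp for fixed $k$ and $t$ (Theorem~\ref{density}).
\item
With no relation assumed between $k$ and $n$, the number of shortest prime implicants is $O(3^n/\sqrt{n\log\log n})$ (Theorem~\ref{alln}).
\end{itemize}
The first and third results bound $|A_c^*|$ itself when all members of $A_c^*$ have the same length. In general they count only the largest members.

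Section~\ref{prelim} fixes notation. Section~\ref{rich} introduces rich traces, the main tool. Section~\ref{bounds} derives the density bounds, and Section~\ref{extremal} gives the exact result. Section~\ref{condsat} relates the counts to conditional satisfaction. Section~\ref{related} discusses earlier work and Section~\ref{concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}
\label{prelim}

Let $A=(A_d,A_c)$ be a constraint atom (\emph{c-atom}) and let $n=|A_d|$. For disjoint $W,V\subseteq A_d$, the \emph{prefixed power set} $W\uplus V$ is the collection of all $S$ with $W\subseteq S\subseteq W\cup V$. The abstract representation $A_c^*$ consists of the prefixed power sets that are contained in $A_c$ and are maximal under inclusion \cite{SYY09}.

A \emph{term} is a pair $(W,N)$ of disjoint subsets of $A_d$, read as the conjunction $W\wedge not\ N$. Its \emph{type} is $(|W|,|N|)$ and its \emph{length} is $|W|+|N|$. The sets satisfying it form the prefixed power set $W\uplus(A_d\setminus(W\cup N))$, and we identify the two. A term is an \emph{implicant} of $A$ if every set satisfying it is in $A_c$. An implicant is \emph{prime} if no literal can be dropped from it. Thus $A_c^*$ is the set of prime implicants.

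For $A_c\neq\emptyset$, let $\ell(A)$ be the least length of an implicant. Every implicant of length $\ell(A)$ is prime. We call $A$ \emph{uniform} if all members of $A_c^*$ have this length.

Let $\pi_k(A)$ be the fraction of the $2^k\binom nk$ terms of length $k$ that are implicants. Deleting a random literal from a uniformly random term of length $k$ gives a uniformly random term of length $k-1$. Hence $\pi_{k-1}(A)\le\pi_k(A)$, and
\begin{equation}
\label{lym}
\mbox{the fraction of terms of length $k$ that are prime implicants is at most } \pi_k(A)-\pi_{k-1}(A),
\end{equation}
where $\pi_{-1}(A)=0$.

Let $L_1,\ldots,L_n$ be literals, one for each atom of $A_d$, and let $g+h\le n$. The \emph{cardinality constraint} $g\,\{L_1,\ldots,L_n\}\,n-h$ holds when at least $g$ of these literals are true and at least $h$ are false. A term is an implicant of it if and only if the term makes at least $g$ of them true and at least $h$ false. So the constraint is uniform and has $\binom{g+h}{g}\binom{n}{g+h}$ prime implicants.

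A \emph{zero} of $A$ is a member of $Z=2^{A_d}\setminus A_c$. A term is an implicant exactly when no zero satisfies it. We identify sets with their characteristic vectors. For a set $Y$ of vectors and a set $T$ of coordinates, the \emph{trace} $Y|_T$ is the set of restrictions to $T$ of the members of $Y$. The number of implicants whose set of atoms is $T$ equals $2^{|T|}-\bigl|Z|_T\bigr|$. We write $\bar c$ for the complement of a vector $c$, and $B(c,r)$ for the Hamming ball of radius $r$ about $c$. Logarithms are to base two.

\section{Rich Traces of Constraint Atoms}
\label{rich}

If $A$ has no implicant of length $t$, its zeros show every pattern on every $t$ atoms. Over a large domain, most traces of the zeros have a stronger property.

\begin{definition}
Let $K$ be a finite set and $J\subseteq K$. A \emph{$J$-cube} in $\{0,1\}^K$ is a set of $2^{|J|}$ vectors that agree outside $J$. A set $Y\subseteq\{0,1\}^K$ is \emph{$t$-rich} if, for all disjoint $F,J\subseteq K$ with
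\[
|F|+2|J|\le t
\]
and all $\sigma\in\{0,1\}^F$, it contains a $J$-cube whose vectors agree with $\sigma$ on $F$.
\end{definition}

In words, out of a budget of $t$ one may pay one unit to prescribe a coordinate, or two units to let it vary freely. The following example shows where the price of two comes from.

\begin{example}
{\rm
The set $Y=\{000,011,101,110\}$ shows all patterns on any two coordinates. It is not 2-rich, because no two of its vectors are adjacent. Suppose that the zeros of $A$ have trace $Y$ on both $(a,b,c)$ and $(a',b,c)$. Then $a$ and $a'$ have the same value in every zero, so $a'\wedge not\ a$ is an implicant of length two. Thus, if $\ell(A)=3$, the trace $Y$ occurs on only $O(n^2)$ triples.
}
\end{example}

In general we double every coordinate in $J$ and give the two copies opposite signs. For $0\le t\le k\le n$ put
\[
\varepsilon_{k,t}(A)=2^{2^k+2}\Bigl(\pi_t(A)+\frac1n\Bigr)^{2^{-k}}.
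\]

\begin{theorem}
\label{mostrich}
Let $A$ be a c-atom on $n$ atoms, and let $0\le t\le k$ with $n\ge k^2$. The fraction of $k$-element sets $T\subseteq A_d$ for which $Z|_T$ is not $t$-rich is at most $\varepsilon_{k,t}(A)$.
\end{theorem}

The minimum size of a rich set can be found exactly. Write $\binom{k}{\le r}=\sum_{j=0}^r\binom kj$, which is zero for $r<0$, and put
\[
\beta(k,t)=\binom{k}{\le\lfloor t/2\rfloor}+\binom{k}{\le\lceil t/2\rceil-1}.
\]
For $Y\subseteq\{0,1\}^K$ and $J\subseteq K$, let $Y^J\subseteq\{0,1\}^{K\setminus J}$ be the set of vectors all of whose extensions lie in $Y$. Its members correspond to the $J$-cubes in $Y$.

\begin{theorem}
\label{richsize}
Let $|K|=k$ and $t\le k$. Every $t$-rich $Y\subseteq\{0,1\}^K$ satisfies $|Y|\ge\beta(k,t)$. If equality holds and $t<k$, then for every $J$ with $2|J|\le t$ the set $Y^J$ is $(t-2|J|)$-rich and has size $\beta(k-|J|,\,t-2|J|)$.
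\end{theorem}

\section{Bounds on the Density of Implicants}
\label{bounds}

The two theorems of the last section combine into an inequality for arbitrary c-atoms.

\begin{theorem}
\label{density}
Let $A$ be a c-atom on $n$ atoms, and let $0\le t<k$ with $n\ge k^2$. Then
\[
\pi_k(A)\ \le\ 2^{-k}\sum_{j=\lfloor t/2\rfloor+1}^{k-\lceil t/2\rceil}\binom kj\ +\ \varepsilon_{k,t}(A).
\]
\end{theorem}

The sum consists of the $k-t$ largest binomial coefficients of order $k$. The cardinality constraint with $g=\lfloor t/2\rfloor+1$ and $h=\lceil t/2\rceil$ has $\pi_t=0$, and its $\pi_k$ equals the main term. So, among the c-atoms with no implicant of length $t$, this one constraint asymptotically maximizes the number of implicants of every fixed length $k>t$.

The error term is small only when $n$ is doubly exponential in $k$. Longer implicants can still be handled by fixing all but a few of their literals and applying the theorem to the c-atom that remains.

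\begin{theorem}
\label{alln}
There is an absolute constant $C$ with the following property. For every c-atom $A$ on $n\ge4$ atoms with $A_c\ne\emptyset$, and every integer $s\ge1$, at most
\[
C\,s\,\frac{3^n}{\sqrt{n\log\log n}}
\]
members of $A_c^*$ have length less than $\ell(A)+s$. In particular, $|A_c^*|=O(3^n/\sqrt{n\log\log n})$ if $A$ is uniform.
\end{theorem}

The terms of a single length near $2n/3$ form an antichain of size $\Theta(3^n/\sqrt n)$. Theorem~\ref{alln} shows that no uniform c-atom can use a constant fraction of them.

\section{Characterization of the Extremal C-Atoms}
\label{extremal}

We now take $t=k-1$ and remove the error term. Write
\[
\lambda_k=\binom{k}{\lfloor k/2\rfloor}=2^k-\beta(k,k-1).
\]
The first step is to identify the smallest rich sets when $k$ is odd.

\begin{lemma}
\label{balls}
Let $a\ge1$ and $|K|=k>2a$. If $Y\subseteq\{0,1\}^K$ is $2a$-rich and $|Y|=\beta(k,2a)$, then $Y=B(c,a)\cup B(\bar c,a-1)$ for some $c$. Moreover, for each $J$ with $|J|=a$, the only $J$-cube in $Y$ is the one through $c$.
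\end{lemma}

Richness also forces the centres of overlapping traces to agree. This gives the next lemma, which covers both parities of $k$.

\begin{lemma}
\label{poles}
Let $|U|\ge k\ge1$ and let $Y\subseteq\{0,1\}^U$ be $(k-1)$-rich. Suppose that every trace of $Y$ on $k$ coordinates has size $\beta(k,k-1)$. Then $Y\subseteq B(c,k-1)\cup B(\bar c,k-1)$ for some $c$.
\end{lemma}

It follows that the zeros of an extremal c-atom gather around two complementary sets. A count shows that any departure from a cardinality constraint then destroys more implicants than it creates. This yields the main result.

\begin{theorem}
\label{exact}
For every $k\ge1$ there is $n_0(k)$ such that the following holds. Let $A$ be a c-atom on $n\ge n_0(k)$ atoms with $\ell(A)=k$. Then $A_c^*$ has at most
\[
\binom{k}{\lfloor k/2\rfloor}\binom nk
\]
members of length $k$. Equality holds if and only if these members form the abstract representation of
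\begin{equation}
\label{belt}
\lceil k/2\rceil\ \{L_1,\ldots,L_n\}\ \ n-\lfloor k/2\rfloor
\end{equation}
for some choice of one literal $L_i$ for each atom.
\end{theorem}

A c-atom is determined by its abstract representation, so the following is immediate.

\begin{corollary}
Let $n\ge n_0(k)$. Among the uniform c-atoms on $n$ atoms with $\ell(A)=k$, those with the largest abstract representation are exactly the cardinality constraints {\rm(\ref{belt})}.
\end{corollary}

\begin{example}
{\rm
Some lower bound on $n$ is necessary. For $n=k\ge3$, the parity constraint is uniform and has $2^{k-1}>\lambda_k$ prime implicants of length $k$.
}
\end{example}

\section{Relationship to Conditional Satisfaction}
\label{condsat}

For $R\subseteq I\subseteq A_d$, the set $R$ \emph{conditionally satisfies} $A$ with respect to $I$, written $R\models_I A$, if every set between $R$ and $I$ is in $A_c$ \cite{SPT07}. Call a set $\mathcal T$ of terms an \emph{unfolding} of $A$ if, for all such $R$ and $I$,
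\[
R\models_I A\quad\Longleftrightarrow\quad W\subseteq R\mbox{ and }N\cap I=\emptyset\mbox{ for some }(W,N)\in\mathcal T.
\]
The members of $\mathcal T$ are then the bodies of normal rules $\theta_A\leftarrow W,\ not\ N$ that can stand in for $A$ in a rule body. The translation in \cite{SYY09} uses $\mathcal T=A_c^*$. The following elementary observation shows that our counts do not depend on this choice.

\begin{proposition}
\label{unfold}
Every unfolding of $A$ consists of implicants and contains $A_c^*$. Its shortest members are therefore the shortest members of $A_c^*$.
\end{proposition}

Thus Theorem~\ref{exact} gives, for fixed body length and large domains, the exact worst-case number of shortest rules in any unfolding. Theorem~\ref{alln} bounds this number for every body length.

\section{Related Work}
\label{related}

The abstract representation and the question about its size are due to Shen, You and Yuan \cite{SYY09}. They note that its members correspond to the minimal solutions used in earlier unfolding translations \cite{PDB03}.

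Cardinality constraints appear as lower-bound examples for the number of prime implicants in \cite{DF59} and in Chandra and Markowsky \cite{CM78}, who also prove the $O(3^n/\sqrt n)$ upper bound. Chukhrov \cite{Chu21} shows that these functions, also called belt functions, are locally extremal under certain modifications. Theorem~\ref{exact} is a global statement, but it concerns the shortest prime implicants and a fixed length. Other bounds restrict the formula defining the function, for example to a DNF with few terms \cite{SST08} or to a 2-CNF \cite{Tal16}.

The condition $\pi_t(A)=0$ says that the zeros of $A$ are the rows of a binary covering array of strength $t$. Kleitman and Spencer \cite{KS73} bound the number of rows of such an array. Theorem~\ref{exact} bounds its coverage at the next strength: for fixed $t$ and sufficiently many columns, it covers at least a $1-\lambda_{t+1}2^{-t-1}$ fraction of all $(t+1)$-way interactions, and this is sharp.

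Several ingredients of the proofs are borrowed. Giving opposite labels to nearly indistinguishable points is the idea behind Sontag's lower bound on the number of parameters needed to shatter all sets in general position \cite{Son97}. We find such points by the Cauchy-Schwarz form of Erd\H{o}s's theorem on complete partite hypergraphs \cite{Erd64}. Doubling the variables of a dense formula is also used by Dong, Mani and Zhao \cite{DMZ21} in counting $k$-SAT functions. The recursion in Theorem~\ref{richsize} is the one behind Sauer's lemma \cite{Sau72} and its reverse form for cubes \cite{BR95}, and closely related binomial counts arise for the order-shattered sets of Anstee, R\'onyai and Sali \cite{ARS02}. The passage from an asymptotic to an exact bound follows Simonovits's stability method \cite{Sim68}.

\section{Conclusions and Future Work}
\label{concl}

We have determined how many shortest prime implicants a c-atom can have when their length is fixed and the domain is large, and we have shown that cardinality constraints give the only extremal families. For unrestricted length we have shown that the shortest prime implicants fall short of the antichain bound by an unbounded factor.

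Two questions about shortest prime implicants remain. One is the true growth of $n_0(k)$. The other is the order of their maximum number over all lengths, which lies between $3^n/n$ and $3^n/\sqrt{n\log\log n}$. The method does not give a new bound on $|A_c^*|$ for arbitrary c-atoms. It derives a shorter implicant from many long ones, and when shorter implicants are permitted this need not contradict the primality of the long ones.

\appendix
\section{Proofs of Theorems and Lemmas}

\pf{Theorem \ref{mostrich}}
For $u=(u_1,\ldots,u_k)\in A_d^k$, with repetitions allowed, let
\[
Z[u]=\{(z(u_1),\ldots,z(u_k)) : z\in Z\}.
\]
Fix a set $Y\subseteq\{0,1\}^k$ that is not $t$-rich, and let $F,J,\sigma$ witness this. Let $\theta$ be the probability that $Z[u]=Y$ for uniformly random $u$.

Choose independent uniform atoms $u_i$ for $i\notin J$, and $u_j^0,u_j^1$ for $j\in J$. For $\omega\in\{0,1\}^J$, let $u^\omega$ be the tuple that has $u_j^{\omega_j}$ in each position $j\in J$ and $u_i$ in each position $i\notin J$. Let $E$ be the event that $Z[u^\omega]=Y$ for all $\omega$. Then
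\[
\Pr[E]\ge\theta^{2^{|J|}}.
\]
To see this, double the coordinates in $J$ one at a time. Each doubling replaces the expectation of a conditional probability by the expectation of its square, which is at least the square of the expectation.

Suppose that $E$ occurs and that the $r=|F|+2|J|\le t$ atoms $u_i$ $(i\in F)$ and $u_j^0,u_j^1$ $(j\in J)$ are distinct. Consider the term that gives $u_i$ the value $\sigma_i$, makes every $u_j^0$ false, and makes every $u_j^1$ true. If a zero $z$ satisfied this term, its pattern on $u^\omega$ would be $\omega$ on $J$, would be $\sigma$ on $F$, and would not depend on $\omega$ outside $J$. All these patterns lie in $Y$, so they would form a $J$-cube of the excluded kind. Hence the term is an implicant.

The $r$ atoms fail to be distinct with probability at most $\binom r2/n$. Given that they are distinct, a prescribed sequence of signs gives an implicant with probability at most $2^r\pi_r(A)\le2^k\pi_t(A)$. Therefore
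\[
\theta^{2^k}\le\Pr[E]\le2^k\bigl(\pi_t(A)+1/n\bigr),
\]
and so $\theta\le2(\pi_t(A)+1/n)^{2^{-k}}$. There are at most $2^{2^k}$ choices of $Y$. Since $n\ge k^2$, the entries of $u$ are distinct with probability at least $1/2$, so conditioning on this at most doubles the total probability. The bound follows. \qed

\pf{Theorem \ref{richsize}}
We use induction on $k$. For $t<0$ the bound is zero. For $t=k$, taking $F=K$ shows that $|Y|=2^k=\beta(k,k)$.

Let $0\le t<k$ and $j\in K$. The trace $Y|_{K\setminus\{j\}}$ is $t$-rich. The set $Y^{\{j\}}$ is $(t-2)$-rich, as one sees by adding $j$ to the set $J$ in the definition. Each vector of the trace has one or two extensions in $Y$, and it has two exactly when it lies in $Y^{\{j\}}$. By induction and Pascal's rule,
\[
|Y|=\bigl|Y|_{K\setminus\{j\}}\bigr|+\bigl|Y^{\{j\}}\bigr|\ \ge\ \beta(k-1,t)+\beta(k-1,t-2)=\beta(k,t).
\]
If equality holds, then $|Y^{\{j\}}|=\beta(k-1,t-2)$ for every $j$. Since $t-2<k-1$, this step can be repeated for each element of $J$. \qed

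\pf{Theorem \ref{density}}
If $|T|=k$ and $Z|_T$ is $t$-rich, then by Theorem~\ref{richsize} at most
\[
2^k-\beta(k,t)=\sum_{j=\lfloor t/2\rfloor+1}^{k-\lceil t/2\rceil}\binom kj
\]
of the $2^k$ terms on $T$ are implicants. By Theorem~\ref{mostrich}, the other sets $T$ form a fraction at most $\varepsilon_{k,t}(A)$ of all $k$-sets. Averaging over $T$ gives the result. \qed

\pf{Theorem \ref{alln}}
We may assume that $n$ is large. Put $r=\lfloor\frac13\log\log n\rfloor$. By Hoeffding's inequality, at most $2\cdot3^ne^{-n/18}$ terms have length outside $[n/2,5n/6]$, and we ignore these. Let $k=\min(\ell(A)+s-1,\lfloor5n/6\rfloor)$. If $k<n/2$ there is nothing left to count, so assume $k\ge n/2$.

There are $O(3^n/\sqrt n)$ terms of any one length. Summing (\ref{lym}) shows that the number of prime implicants of length at most $k$ is $O(3^n/\sqrt n)\cdot\pi_k(A)$. It remains to prove $\pi_k(A)=O(s/\sqrt r)$. This is trivial if $s>r$, so let $s\le r$.

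Generate a random term of length $k$ by choosing $k-r$ literals first and $r$ further literals afterwards. Substituting the first literals into $A$ leaves a c-atom $A'$ on at least $n/6$ atoms. We have $\pi_{r-s}(A')=0$, because an implicant of $A'$ of length $r-s$ would give an implicant of $A$ of length $k-s<\ell(A)$. By Theorem~\ref{density},
\[
\pi_r(A')\le s\lambda_r2^{-r}+2^{2^r+2}(6/n)^{2^{-r}}.
\]
The first summand is $O(s/\sqrt r)$. Since $2^r\le(\log n)^{1/3}$, the second is $2^{-\Omega((\log n)^{2/3})}$. Finally, $\pi_k(A)$ is the average of $\pi_r(A')$ over the first $k-r$ literals. \qed

\pf{Lemma \ref{balls}}
First let $a=1$, so that $|Y|=k+2$. For each $j\in K$ choose a $\{j\}$-cube $e_j$ in $Y$ and regard it as an edge. A cycle would change every coordinate an even number of times, so these $k$ edges form a forest on $Y$. The forest has two components.

Suppose that $e_i$ and $e_j$ lie in different components. Coordinate $j$ is constant on the first component and coordinate $i$ is constant on the second. Then $Y$ misses a pattern on $\{i,j\}$, contrary to 2-richness. So one component is a tree containing all the edges, and the other is a single vector $y^*$.

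Deleting $e_i$ splits the tree into two sides, which are distinguished by coordinate $i$. For $j\ne i$, let $\alpha_{ij}$ be the value of coordinate $i$ on the side that does not contain $e_j$. No vertex of the tree has the pattern $(\alpha_{ij},\alpha_{ji})$ on $(i,j)$, so $y^*$ must have it. Thus $\alpha_{ij}=y^*(i)$ for all $j\ne i$. The side of $e_i$ with value $y^*(i)$ therefore contains no edge and is a leaf. Hence the tree is a star, and its centre $c$ differs from $y^*$ in every coordinate. This gives $Y=B(c,1)\cup\{\bar c\}$.

Now let $a\ge1$ be arbitrary. By Theorem~\ref{richsize}, for $|J|=a$ the set $Y^J$ consists of a single vector $y^J$. For $|I|=a-1$, the set $Y^I$ is a smallest 2-rich set on at least three coordinates. By the first case, it consists of a ball of radius one about some vector $c^I$, together with the complement of $c^I$. In particular $y^{I\cup\{j\}}$ is a restriction of $c^I$ for each $j\notin I$.

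It follows that $y^J(i)=y^{J'}(i)$ whenever $|J\cap J'|=a-1$ and $i\notin J\cup J'$. Any two $a$-sets avoiding $i$ are joined by a sequence of single exchanges among such sets. So $c(i)=y^J(i)$ is independent of the choice of $J\not\ni i$, and all $y^J$ and $c^I$ are restrictions of $c$.

Consequently $Y$ contains every $J$-cube through $c$ with $|J|=a$, and every $I$-cube through $\bar c$ with $|I|=a-1$. It thus contains the disjoint balls $B(c,a)$ and $B(\bar c,a-1)$, whose total size is $\beta(k,2a)=|Y|$. The last assertion holds because $Y^J=\{y^J\}$. \qed

\pf{Lemma \ref{poles}}
Suppose first that $k=2a+1$. We prove that there is $c$ such that
\begin{enumerate}
\item[(i)] every $J$-cube in $Y$ with $|J|=a$ passes through $c$, and
\item[(ii)] $Y\subseteq B(c,a)\cup B(\bar c,a)$.
\end{enumerate}
If $a=0$, every trace on one coordinate has size one, so $Y$ is a single vector $c$.

Let $a\ge1$. For each $k$-set $T$ the trace $Y|_T$ is $2a$-rich, and Lemma~\ref{balls} gives it a centre $c_T$. Let $T$ and $T'$ share $k-1$ coordinates, one of which is $i$. Choose an $a$-set $J\subseteq(T\cap T')\setminus\{i\}$ and a $J$-cube in $Y$. The traces of this cube pass through $c_T$ and $c_{T'}$, so $c_T(i)=c_{T'}(i)$. By successive exchanges, all $c_T$ are restrictions of one vector $c\in\{0,1\}^U$.

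For (i), take any $i\notin J$ and restrict the cube to a $k$-set containing $J\cup\{i\}$. Its value at $i$ is then seen to be $c(i)$. For (ii), a vector outside both balls differs from $c$ in at least $a+1$ places and agrees with $c$ in at least $a+1$ places. Choose $T$ with $a+1$ places of the first kind and $a$ of the second. The restriction to $T$ lies outside $B(c_T,a)\cup B(\bar c_T,a-1)=Y|_T$, so the vector is not in $Y$.

Suppose now that $k=2a+2$. Fix $u\in U$, and let $Y_0,Y_1\subseteq\{0,1\}^{U\setminus\{u\}}$ be the parts of $Y$ with value $0$ and $1$ at $u$. Both are $2a$-rich. On any $k-1$ coordinates, the sizes of their traces add up to $\beta(k,k-1)=2\beta(k-1,k-2)$. By Theorem~\ref{richsize}, each of these sizes is $\beta(k-1,k-2)$. The odd case gives centres $c_0$ and $c_1$ for $Y_0$ and $Y_1$.

Given $i\ne u$, choose an $a$-set $J$ avoiding $i$ and $u$. Since $Y$ is $(2a+1)$-rich, it contains $J$-cubes with both values at $i$. Each cube lies in one of the two parts, so (i) gives $c_0(i)\neq c_1(i)$. Thus $c_1=\bar c_0$. Extend $c_0$ arbitrarily to a vector $c$ on $U$. By (ii), every vector of $Y$ is within distance $a+1\le k-1$ of $c$ or of $\bar c$. \qed

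For Theorem~\ref{exact} we first treat c-atoms in which every atom occurs in many implicants.

\begin{lemma}
\label{mindeg}
For each $k\ge2$ there is $n_1(k)\ge k$ with the following property. Let $A$ be a c-atom on $n\ge n_1(k)$ atoms with no implicant of length less than $k$. If every atom occurs in at least $\lambda_k\binom{n-1}{k-1}$ implicants of length $k$, then the implicants of length $k$ are exactly those of a constraint of the form {\rm(\ref{belt})}.
\end{lemma}

\noindent{\bf Proof:}
Suppose not, and take a sequence of counterexamples with $n\to\infty$. Every $o(1)$ below refers to this sequence and is uniform over the atoms and zeros concerned. The hypothesis implies that there are at least $\lambda_k\binom nk$ implicants of length $k$. We are free to \emph{switch} an atom, that is, to exchange its two truth values throughout. This affects neither the hypothesis nor the conclusion.

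\medskip\noindent\emph{Step 1: the zeros gather around two complementary sets.}
By Theorems~\ref{mostrich} and \ref{richsize}, all but an $o(1)$ fraction of the $k$-sets of atoms carry at most $\lambda_k$ implicants. The others carry at most $2^k$, and the average is at least $\lambda_k$. So all but an $o(1)$ fraction carry exactly $\lambda_k$.

Apply Theorem~\ref{mostrich} also to sets of size $4k$, with $t=k-1$. Together with a union bound over $k$-subsets, it shows that $Z|_U$ satisfies the hypothesis of Lemma~\ref{poles} for all but an $o(1)$ fraction of the $4k$-sets $U$. On such a set, no two zeros differ in exactly $2k$ places. On the other hand, two zeros that differ on a fraction $\rho$ of all atoms differ in exactly $2k$ places of a random $U$ with probability
\[
\binom{4k}{2k}\rho^{2k}(1-\rho)^{2k}+o(1).
\]
Hence $\rho(1-\rho)=o(1)$ for every pair of zeros.

Some zero exists, since the empty term is not an implicant. Switch atoms so that it is the empty set. Every zero is now either \emph{low}, of size $o(n)$, or \emph{high}, of size $n-o(n)$.

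\medskip\noindent\emph{Step 2: almost all implicants of length $k$ have one type.}
Let $\mathcal L$ be the family of low zeros and $\mathcal H$ the family of complements of high zeros. For a family $\mathcal F$, let $e_i(\mathcal F)$ be the fraction of $i$-sets that are contained in no member of $\mathcal F$. For $i+j\le k$ we claim that
\begin{equation}
\label{product}
\mbox{the fraction of implicants among terms of type $(i,j)$ is } e_i(\mathcal L)\,e_j(\mathcal H)+o(1).
\end{equation}
If $W$ lies in no member of $\mathcal L$ and $N$ in no member of $\mathcal H$, then $(W,N)$ is an implicant. If $W$ lies in a low zero, a random $N$ misses that zero with probability $1-o(1)$, and then $(W,N)$ is not an implicant. The case where $N$ lies in a member of $\mathcal H$ is symmetric. Finally, two independently chosen sets are disjoint with probability $1-o(1)$. This proves (\ref{product}).

Pass to a subsequence on which $e_i(\mathcal L)\to p_i$ and $e_j(\mathcal H)\to q_j$ for $0\le i,j\le k$. By (\ref{product}), $p_iq_j=0$ whenever $i+j<k$. So at most one of the products $p_iq_{k-i}$ is positive. We also have $\sum_i\binom kip_iq_{k-i}\ge\lambda_k$. Hence there are $g,h\ge1$ with $\{g,h\}=\{\lceil k/2\rceil,\lfloor k/2\rfloor\}$ such that
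\[
\phi:=1-e_g(\mathcal L)=o(1)\qquad\mbox{and}\qquad\psi:=1-e_h(\mathcal H)=o(1).
\]
For large $n$ this has the following consequence.
\begin{quote}
$(*)$ Every term of length at most $g-1$ is satisfied by a low zero. Every term of length at most $h-1$ is satisfied by a high zero.
\end{quote}
For the first statement, add to the term the negations of $h$ new atoms that together lie in no member of $\mathcal H$. The result has length less than $k$, so some zero satisfies it, and that zero cannot be high. The second statement is symmetric.

\medskip\noindent\emph{Step 3: each atom has a definite sign.}
Fix an atom $v$ and a value $\sigma\in\{0,1\}$. Form families $\mathcal L_\sigma$ and $\mathcal H_\sigma$ on $A_d\setminus\{v\}$ as above, using only the zeros with value $\sigma$ at $v$. Put
\[
x_\sigma(v)=e_{g-1}(\mathcal L_\sigma),\qquad y_\sigma(v)=e_{h-1}(\mathcal H_\sigma).
\]
By $(*)$, we have $e_i(\mathcal L_\sigma)=0$ for $i\le g-2$ and $e_j(\mathcal H_\sigma)=0$ for $j\le h-2$. Also by $(*)$, $x_0+x_1\le1$ and $y_0+y_1\le1$.

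The proof of (\ref{product}) applies to the c-atom obtained by giving $v$ the value $\sigma$. That c-atom has no implicant of type $(g-1,h-1)$, so $x_\sigma y_\sigma=o(1)$. Counting the implicants of $A$ of length $k$ that mention $v$ gives
\[
\lambda_k\le\binom{k-1}{g-1}(x_0+x_1)+\binom{k-1}{g}(y_0+y_1)+o(1).
\]
The two binomial coefficients are positive and add up to $\lambda_k$. Hence $x_0+x_1=1-o(1)$ and $y_0+y_1=1-o(1)$.

Choose $\sigma$ with $x_\sigma\ge1/3$. Then, in turn, $y_\sigma=o(1)$, $y_{1-\sigma}=1-o(1)$, $x_{1-\sigma}=o(1)$ and $x_\sigma=1-o(1)$. Call $v$ \emph{reversed} if $\sigma=0$. Since $\phi$ is the average of $1-x_1(v)$ over all $v$, only $o(n)$ atoms are reversed.

Switch the reversed atoms and recompute all quantities. Low zeros stay low and high zeros stay high. Containments of sets without reversed atoms are unaffected. So $\phi$ and $\psi$ are still $o(1)$, statement $(*)$ still holds, and now
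\[
x_1(v)=1-o(1)\quad\mbox{and}\quad y_0(v)=1-o(1)\qquad\mbox{for every atom }v.
\]
For large $n$ this gives a second consequence.
\begin{quote}
$(**)$ For every $(g-1)$-set $W$ and every $v\notin W$, some member of $\mathcal L$ contains $W$ and omits $v$. The same holds for $(h-1)$-sets and $\mathcal H$.
\end{quote}
Indeed, since $y_0(v)=1-o(1)$, there is an $(h-1)$-set $N$, disjoint from $W\cup\{v\}$, such that no high zero avoids $N\cup\{v\}$. The term $(W,N\cup\{v\})$ has length $k-1$, so it is satisfied by a zero, which must be low. The second statement follows in the same way from $x_1(v)=1-o(1)$.

\medskip\noindent\emph{Step 4: comparing losses and gains.}
Take a random term $(W,N)$ of type $(g,h)$. With probability $\phi$ the set $W$ lies in a low zero, and $N$ then misses that zero with probability $1-o(1)$. So a low zero satisfies the term with probability at least $(1-o(1))\phi$. Likewise a high zero satisfies it with probability at least $(1-o(1))\psi$. Both happen with probability at most $2\phi\psi$, because independent sets $W$ and $N$ are disjoint with probability at least $1/2$. Hence a fraction at least $(1-o(1))(\phi+\psi)$ of the terms of type $(g,h)$ are not implicants.

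Next take a random term of type $(i,j)$ with $i+j=k$ and $i<g$. Enlarge its positive part at random to a $(g-1)$-set $W$ disjoint from its negative part, and list the negative atoms in random order as $v_1,\ldots,v_j$. For every pair $(W,v)$ fix in advance a low zero $L(W,v)$ as in $(**)$.

Suppose that the original term is an implicant. Then so is the enlarged term. By $(*)$ some low zero contains $W$, and it must contain some $v_r$. The zero $L(W,v_r)$ must in turn contain some $v_{r'}$ with $r'\ne r$. For fixed $r$ and $r'$, the set $W\cup\{v_r\}$ lies in a low zero with probability $\phi$. Given $W$ and $v_r$, the atom $v_{r'}$ lies in $L(W,v_r)$ with probability $o(1)$. So the fraction of implicants of type $(i,j)$ is at most $o(1)\,\phi$. Symmetrically, for $j<h$ it is at most $o(1)\,\psi$.

Adding over all types, the number of implicants of length $k$ is at most
\[
\Bigl(\lambda_k-\bigl(\lambda_k-o(1)\bigr)(\phi+\psi)\Bigr)\binom nk.
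\]
It is also at least $\lambda_k\binom nk$, so $\phi=\psi=0$ for large $n$. Then every term of type $(g,h)$ is an implicant, and no other term of length $k$ is one. After switching all atoms if $g<h$, these are the implicants of length $k$ of a constraint (\ref{belt}). This is a contradiction. \qed

\pf{Theorem \ref{exact}}
The constraint (\ref{belt}) has $\lambda_k\binom nk$ prime implicants, all of length $k$. It therefore suffices to show that if $A$ has at least this many implicants of length $k$, then they are those of such a constraint.

If $k=1$, the two literals of an atom cannot both be implicants, since the empty term is not one. So there is exactly one implicant $L_i$ for each atom, as required.

Let $k\ge2$ and put $n_1=n_1(k)$. Take $n_0(k)>n_1+2^k\binom{n_1}{k}$. To \emph{delete} an atom, replace the set of zeros by its trace on the remaining atoms. The implicants of the resulting c-atom are the old implicants that do not mention the deleted atom. For a c-atom on $m$ atoms, define the \emph{excess} to be its number of implicants of length $k$ minus $\lambda_k\binom mk$. The excess of $A$ is nonnegative.

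While the current number $m$ of atoms exceeds $n_1$ and some atom occurs in fewer than $\lambda_k\binom{m-1}{k-1}$ implicants of length $k$, delete such an atom. Each deletion raises the excess by at least one. The process cannot reach $n_1$ atoms, because the excess would then be at least $n-n_1>2^k\binom{n_1}{k}$, which is more than the number of terms of length $k$.

So the process stops at a c-atom to which Lemma~\ref{mindeg} applies. That c-atom has excess zero. Hence no atom was deleted, and the conclusion of the lemma holds for $A$ itself. \qed

\pf{Proposition \ref{unfold}}
By definition, $R\models_I A$ holds if and only if $(R,A_d\setminus I)$ is an implicant. For a term $(W,N)$, take $R=W$ and $I=A_d\setminus N$. If the term belongs to the unfolding, this choice shows that it is an implicant. If the term is a prime implicant, the same choice gives a member $(W',N')$ of the unfolding with $W'\subseteq W$ and $N'\subseteq N$. This member is an implicant, so it equals $(W,N)$. \qed

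\end{document}
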